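# The Bit Cost of Linear Speedup in Federated Categorical Distributional TD Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated categorical distributional TD learning with $d$ features and $K+1$ atoms achieves linear speedup, but FedVR-DistTD pays $2dK$ real numbers per client in every round. We determine how far this cost can be reduced. We consider $N$ homogeneous clients with $n$ independent stationary transitions each, a fixed discount factor, and feature covariance eigenvalues of order $1/d$. We count expected uplink bits and allow arbitrary interaction. Suppose that $d\ge3$, $K$ is large, $n\ge d\max\{K,\log^2d\}$, and $N$ exceeds $K$ by a polylogarithmic factor. Then $\Theta(d\log K)$ bits per client, over the entire run, are necessary and sufficient to estimate the projected fixed point at the centralized squared Cramér error $\Theta(d/(Nn))$. Classic TD needs only $O(d)$ bits, so return distributions are strictly more expensive to communicate than values. If the discount factor is at most $1/K$, the cost rises to $\Theta(d\log^2K)$. Bootstrapping thus saves a logarithm, because stationarity makes the variance of the Bellman residual telescope across resolutions. For smaller federations with $Nn\ge d^2$, we determine the cost up to logarithmic factors.

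## 1 Introduction

Federated reinforcement learning pools the experience of many agents through a server. Its main promise is linear speedup: $N$ clients should be as accurate as one learner holding all their data. Distributional TD learning estimates the whole law of the return (Bellemare et al., 2017). Its sample complexity need not grow with the number of atoms, even under linear function approximation (Peng et al., 2025; Jin et al., 2025).

FedVR-DistTD (Anonymous, 2027) combines the two ideas and obtains a squared Cramér error inversely proportional to the total number of control samples. However, in each round every client uploads a control direction and a local iterate, both of dimension $dK$. The number of atoms, which does not affect the sample complexity, therefore multiplies the communication. This raises the following question.

*How many bits must a client upload for federated distributional TD learning to be as accurate as centralized learning?*

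A sharp answer faces three difficulties.

(1) A distribution function on $K$ cells has about $\log K$ resolutions, and all of them compete for the same bits. Treating each resolution in the worst case costs $d\log^2K$ bits. Any improvement must use the Bellman equation, and must survive both the categorical projection and the signed masses produced by linear features.

(2) A lower bound cannot simply embed a hard distribution estimation problem in the rewards. Under stationary sampling, random rewards recur, and they smooth away the fine structure that made the problem hard.

(3) Compressing a direction creates noise proportional to its size. When $K$ far exceeds the message length, this noise can overwhelm the contraction of the TD recursion.

We make three contributions, all for homogeneous clients with independent stationary samples.

- We prove that the Bellman residual at the projected fixed point has total multiscale energy $O(\log(e/\gamma))$, uniformly in $K$ and in the features, for $\gamma$ bounded away from one. This yields an algorithm, FedHaar-DistTD, that attains the centralized rate with $O(d\log K)$ bits per client for fixed $\gamma$, well-conditioned features, and enough clients.
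- We prove a matching lower bound for all interactive protocols, provided that clients hold enough samples. The two bounds give the minimax error up to constants, including the transition from $\log K$ to $\log^2K$ as $\gamma\to0$.
- We show that a small federation with $Nn\ge d^2$ also pays a shared cost of $d\min\{K,\sqrt{Nn}\}$ bits, up to logarithmic factors.

## 2 Related Work

**Communication in federated policy evaluation.** Linear speedup for value-based federated TD was established by Khodadadian et al. (2022) and studied further by Mangold et al. (2024). Salgia and Chi (2024) bound the rounds and bits of tabular federated Q-learning. Maity and Mitra (2026) preserve the rate of single-agent linear TD, up to logarithms, with $O(d\log n)$ bits for fixed conditioning. These works concern expected returns.

**Distributional TD with linear categorical approximation.** We use the parameterization and TD direction of Peng et al. (2025), which also underlie Jin et al. (2025) and Anonymous (2027). Millard et al. (2026) study federated quantile critics. None of these gives a lower bound in bits. Our energy bound is related in spirit to the total-variance arguments of Azar et al. (2013) and Rowland et al. (2024). Those arguments sum variances over time, whereas ours sums them over resolutions.

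**Estimation under information constraints.** Our main lower bound uses the van Trees inequality (Gill and Levit, 1995) and the Fisher-information method of Barnes et al. (2020) and Barnes and Özgür (2021). Yuan et al. (2025) determine distributed nonparametric rates up to logarithmic factors, which are exactly the quantities at issue here. The closest result is that of Liu et al. (2026), who show by a van Trees argument that locally private estimation of a distribution function loses a squared logarithm. We find the same squared logarithm for bits when $\gamma$ is tiny, and show that bootstrapping removes one factor.

Our encoder uses known devices: sampling a random Haar level (Cormode et al., 2019), unbiased rounding (Alistarh et al., 2017), and coding relative to a reference vector (Mishchenko et al., 2019; Davies et al., 2021).

**Table 1: Upload per client.**

| Method | Setting | Target | Upload |
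|---|---|---|---|
| Maity and Mitra (2026) | Single agent | Value | $O(d\log n)$ bits |
| Anonymous (2027) | Federated | Distribution | $2dK$ reals per round |
| This paper, $K=1$ | Federated | Value | $O(d)$ bits |
| **This paper, fixed $\gamma$** | Federated | Distribution | $\Theta(d\log K)$ bits |
| **This paper, $\gamma\le1/K$** | Federated | Distribution | $\Theta(d\log^2K)$ bits |

*Note:* Our rows give expected bits over the whole run at error $O(d/(Nn))$, under the conditions on the features, $n$ and $N$ stated in the abstract.

## 3 Preliminaries and Problem Setup

### 3.1 Markov Decision Process and Fixed Policy

A fixed policy induces a Markov reward process with rewards $\omega\in[0,1]$, discount $\gamma\in(0,1)$, and stationary law $\mu$. We rescale rewards to $\rho=(1-\gamma)\omega$, so that returns lie in $[0,1]$. A stationary transition is $\xi=(S,\rho,S')$ with $S\sim\mu$, and hence $S'\sim\mu$.

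### 3.2 Linear Categorical Distributional Representation

The atoms are $0,1/K,\dots,1$. We call $K^{-1}\mathbb Z$ the *grid* and the intervals $[i/K,(i+1)/K)$ the *cells*. Let $\mathcal V$ be the space of functions that are constant on cells and vanish outside $[0,1)$, with the $L^2(\mathbb R)$ norm.

Let $U$ be the distribution function of the uniform law on the atoms. Given features $\phi(s)\in\mathbb R^d$, a parameter $\theta\in\mathcal V^d$ represents the signed distribution function
$$F_\theta(s,z)=U(z)+\phi(s)^\top\theta(z).$$
Put $\Sigma=\mathbb E[\phi(S)\phi(S)^\top]$ and $\|\theta\|_\Sigma^2=\mathbb E\|\phi(S)^\top\theta\|^2$. Then $\|\theta-\theta'\|_\Sigma^2$ is the stationary-weighted squared Cramér distance. In the original units it is multiplied by $(1-\gamma)^{-1}$.

The categorical projection $\Pi$ averages a distribution function over each cell. Equivalently, it rounds the return to the grid without bias. The Bellman residual is
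$$e_\theta(\xi)=F_\theta(S,\cdot)-\Pi F_\theta\big(S',(\cdot-\rho)/\gamma\big)\in\mathcal V .$$
As in Anonymous (2027), the target is the projected fixed point $\theta^\star$, the unique solution of
$$\mathbb E[\phi(S)e_{\theta^\star}(\xi)]=0. \tag{3.1}$$
For $K=1$, the residual is the ordinary TD error of the value estimate $1/2-\phi(s)^\top\theta$. Classic linear TD is therefore a special case.

### 3.3 Federated Problem Setting

**Assumption 1 (Sampling and features).** Each of $N$ clients holds $n$ stationary transitions from the same process, and all transitions are independent. Moreover, $\|\phi(s)\|\le1$, $\lambda I\preceq\Sigma\preceq\chi\lambda I$, and $\gamma\le\gamma_0<1$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma_0$ and $\chi$. The notation $\asymp$ hides such constants, and logarithms are natural.

A *protocol* has access to a public random string. At each step, the string and the bits sent so far determine whether to stop and, if not, which client speaks. That client sends one bit, computed from its data, its private coins, the string, and the earlier bits. The server finally outputs $\hat\theta\in\mathcal V^d$. Broadcasts, local computation, and the number of rounds are unrestricted.

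The protocol has *budget* $b$ if the expected total number of bits is at most $Nb$ for every admissible process. The minimax error is
$$\mathcal R(N,n,b)=\sup_\phi\ \inf_{\text{budget }b}\ \sup_{\text{process}}\ \mathbb E\|\hat\theta-\theta^\star\|_\Sigma^2,$$
where the suprema are subject to Assumption 1. We write
$$\Lambda(x)=\log(e+x)\min\{\log(e+x),\log(e/\gamma)\},\qquad L=\log(eKNn/\lambda).$$

## 4 FedHaar-DistTD

### 4.1 The TD Direction in the Haar Basis

The linear categorical TD direction is $h(\theta;\xi)=\phi(S)e_\theta(\xi)$, with mean $\bar h(\theta)$.

Let $J_K=\lceil\log_2K\rceil$. Pad functions in $\mathcal V$ with zeros to $2^{J_K}$ cells, and use the orthonormal Haar basis on these cells. Level $0$ is the constant function, and level $j\ge1$ contains $2^{j-1}$ wavelets. Let $P_j$ project onto level $j$, acting separately on the $d$ coordinates. Define
$$P_{\le J}=\sum_{j\le J}P_j,\qquad |x|_J^2=\sum_{j\le J}2^j\|P_jx\|^2 .$$

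To encode a vector $x$, use the public string to choose a uniform level $j\le J$ and then a uniform basis vector $v$ of that level. The probability of $v$ satisfies $\pi_v\ge[(J+1)d2^j]^{-1}$. Given a scale $\delta>0$, round $\langle x,v\rangle/(\delta\pi_v)$ without bias to a neighboring integer $\zeta$. Send $\zeta$ in unary with its sign, which takes $|\zeta|+2$ bits. Directly,
$$\mathbb E[\delta\zeta v]=P_{\le J}x,\qquad \delta^2\mathbb E\zeta^2\le d(J+1)|x|_J^2+\frac{\delta^2}4,\qquad \delta\,\mathbb E|\zeta|\le\sqrt{d(J+1)}\,|x|_J. \tag{4.1}$$

### 4.2 Federated Compressed Update

Each round uses fresh clients: one leader and several followers. The leader describes its control direction accurately. The followers encode only their differences from it. This cancels the common mean, so the compression noise carries a factor $1/n$.

Let $\kappa=1-\sqrt\gamma$, $\alpha=\kappa/(4\chi\lambda)$, and $\mathcal B=\{\theta\in\mathcal V^d:\|\theta\|\le1/(\kappa\sqrt\lambda)\}$. Appendix B specifies $R$, $J_r$, $N_r$ and $\delta$.

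**Algorithm 1: FedHaar-DistTD**

Set $\theta^0=0$ and $k=\lfloor b/6\rfloor$. For $r=0,\dots,R-1$:

1. The server broadcasts $\theta^r$ to a new leader $i=0$ and $N_r$ new followers.
2. Each of these clients computes $c_i$, the average of $h(\theta^r;\xi)$ over its $n$ transitions.
3. The leader sends the index of a net point $\tilde c$ with $\|\tilde c-c_0\|^2\le1/(2Kn)$, and the server broadcasts it.
4. Each follower sends $k$ independent encodings of $c_i-\tilde c$, with $J=J_r$.
5. The server sums over all encodings and sets
$$\hat c^r=\tilde c+\frac{\delta}{kN_r}\sum\zeta v,\qquad \theta^{r+1}=\operatorname{Proj}_{\mathcal B}P_{\le J_r}(\theta^r-\alpha\hat c^r).$$

Return $\theta^R$.

## 5 Communication Analysis

### 5.1 Variance-Reduction Ingredients

By (4.1), the cost of compression is governed by $\mathbb E|e^\star|_J^2$, where $e^\star=e_{\theta^\star}(\xi)$. A single unit jump can have energy of order $J$. We show that the expected energy of the residual stays bounded.

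Write $\Delta_\tau g=g(\cdot+\tau)-g$ and
$$Q(\tau)=\tau^{-1}\,\mathbb E\|\Delta_\tau F_{\theta^\star}(S,\cdot)\|^2 .$$
If the fixed point consists of probability laws, then $Q(\tau)=\mathbb E(1-|G-G'|/\tau)_+$ for two independent draws $G,G'$ at the same state. Thus $Q$ measures concentration at resolution $\tau$.

**Proposition 1 (Residual noise consumes concentration).** *Under Assumption 1, $Q(\tau)\le14/\kappa^2$ for all $\tau>0$. For every positive $\tau$ on the grid,*
$$\frac{\mathbb E\|\Delta_\tau e^\star\|^2}{2\tau}\le Q(\tau/\gamma)-Q(\tau)+2\tau. \tag{5.1}$$

Noise at resolution $\tau$ is paid for by a drop in $Q$. Since $Q$ is bounded, the noise cannot be large at many resolutions.

**Proposition 2 (Multiscale energy).** *Under Assumption 1, for $0\le J\le J_K$,*
$$\mathbb E|e^\star|_J^2\le C\min\{J+1,\log(e/\gamma)\},\qquad \|\theta^\star-P_{\le J}\theta^\star\|_\Sigma^2\le C2^{-J}.$$

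Both propositions are proved in Appendix A. Their constants do not depend on the features, and neither requires realizability or nonnegative masses.

### 5.2 Minimax Error

**Theorem 1 (Upper bound).** *Under Assumption 1, suppose that $b\ge6$, $N\ge C\log(e+Nn)$, and $Nb\ge Cd\min\{K,n\}L^2$. Then FedHaar-DistTD has budget $b$, uses at most $C\log(e+Nn)$ rounds, and satisfies*
$$\mathbb E\|\theta^R-\theta^\star\|_\Sigma^2\le\frac{C}{\lambda Nn}\left(1+\frac{d\,\Lambda(K_*)}{b}\right),\qquad K_*=\min\{K,\lambda Nn\}.$$

**Theorem 2 (Lower bound per client).** *Let $d\ge3$, $\lambda\le1/(2d)$, $n\ge d\log^2d$, and $K_0:=\min\{K,n/d\}\ge C$. If $b\ge1$ and $Nb\ge d$, then*
$$\mathcal R(N,n,b)\ge\frac{cd}{Nn}\left(1+\frac{d\log K_0}{b}\min\left\{\log K_0,\frac{\log(e/\gamma)}{d\lambda}\right\}\right).$$
*This holds even for tabular processes whose state transitions are known and mix in one step.*

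**Theorem 3 (Lower bound in total).** *Let $d\ge3$ and $\lambda\le1/(2d)$, and let $m\le(1-\gamma)K/2$ be a positive integer. If $Nb+2\le dm/20$, then*
$$\mathcal R(N,n,b)\ge\frac{c}{\log^2(m+1)}\min\left\{\frac1m,\frac d{m^2}\right\}.$$

The proofs are in Appendices B and C. The bounds meet in the following regime.

**Assumption 2 (Balanced features and enough local data).** We have $d\ge3$, $1/(2\chi d)\le\lambda\le1/(2d)$, $n\ge d\log^2d$, $K_0\ge C$, and $\min\{K,N\}\le(n/d)^{10}$.

Any fixed exponent may replace $10$.

**Corollary 1 (Minimax Cramér error).** *Under Assumption 2 and the conditions of Theorem 1,*
$$\mathcal R(N,n,b)\asymp\frac d{Nn}\left(1+\frac{d\,\Lambda(K_0)}b\right).$$

**Corollary 2 (Bits needed for linear speedup).** *Fix a sufficiently large constant $C_0$, on which the other constants may depend. Let $b^\star$ be the infimum of the budgets $b\ge1$ with $\mathcal R(N,n,b)\le C_0d/(Nn)$, and let $M=\min\{K,\sqrt{Nn}\}$. Under Assumptions 1 and 2,*
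$$c\,d\Lambda(K_0)\le b^\star\le C\left(d\Lambda(K_0)+\frac{dML^2}N\right).$$
*If also $Nn\ge d^2$, then $b^\star\ge c\,dM/(NL^2)$.*

**Remark 1.** In Corollary 2, take $K\le n/d$ and $N\ge KL^2$. Then $b^\star=\Theta(d\log K)$ for fixed $\gamma$, and $b^\star=\Theta(d\log^2K)$ for $\gamma\le1/K$. With $K=1$ and $N\ge CL^2$, Theorem 1 shows that $O(d)$ bits suffice for classic TD.

The dependence of FedVR-DistTD's upload on $K$ can therefore be reduced from linear to logarithmic. No choice of local steps, control variates, or compression can reduce it further. Balanced coverage also matters: if $\lambda\le1/(d\log K)$, Theorem 2 requires $\Omega(d\log^2K)$ bits for error $O(d/(Nn))$ at every $\gamma\le\gamma_0$.

## 6 Conclusion

With balanced features, a fixed discount, and enough clients and samples, linear speedup for return distributions costs $\Theta(d\log K)$ uplink bits per client. The upper and lower bounds reflect the same fact. A stationary process keeps fine structure in its returns only if it injects randomness rarely.

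The dependence of our constants on the horizon and on the condition number is not claimed to be sharp. A logarithmic gap remains for small federations, and we do not treat downlink cost, Markovian samples, or heterogeneous clients.

## Appendix A: The Bellman Residual

### A.1 Stability

The estimates in this subsection are standard. For $g\in\mathcal V$, we have $\|\Pi g((\cdot-\rho)/\gamma)\|\le\sqrt\gamma\|g\|$. Write $\bar h(\theta)=A\theta+\bar h(0)$. Stationarity and Cauchy–Schwarz give
$$\langle u,Au\rangle\ge\kappa\|u\|_\Sigma^2,\qquad \mathbb E\|e_{\theta+u}-e_\theta\|^2\le4\|u\|_\Sigma^2,\qquad\|Au\|^2\le4\chi\lambda\|u\|_\Sigma^2. \tag{A.1}$$
In particular, $\theta^\star$ exists and is unique. Since $\|e_0\|\le1$,
$$\kappa\|\theta^\star\|_\Sigma^2\le-\mathbb E\langle\phi(S)^\top\theta^\star,e_0\rangle\le\|\theta^\star\|_\Sigma .$$
Hence $\|\theta^\star\|_\Sigma\le1/\kappa$, $\theta^\star\in\mathcal B$, and $\mathbb E\|e^\star\|^2\le9/\kappa^2$. Likewise, $\mathbb E\|e_\theta\|^2\le C$ on $\mathcal B$. With $a=\kappa^2/(8\chi)$, (A.1) also gives
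$$\|u-\alpha Au\|^2\le\|u\|^2-\alpha\kappa\|u\|_\Sigma^2\le(1-2a)\|u\|^2. \tag{A.2}$$

### A.2 Proof of Proposition 1

Write $F=F_{\theta^\star}(S,\cdot)$ and $D(\tau)=\tau Q(\tau)$.

**The inequality.** Let $\tau>0$ lie on the grid. Then $\Delta_\tau$ commutes with $\Pi$, which is an $L^2$ contraction. A change of variables and $S'\sim\mu$ give
$$\mathbb E\|\Delta_\tau(F-e^\star)\|^2\le\gamma D(\tau/\gamma)=\tau Q(\tau/\gamma).$$
By (3.1), $\mathbb E\langle\Delta_\tau F,\Delta_\tau e^\star\rangle=\mathbb E\langle\Delta_\tau U,\Delta_\tau e^\star\rangle$. The left side therefore equals
$$D(\tau)+\mathbb E\|\Delta_\tau e^\star\|^2-2\mathbb E\langle\Delta_\tau U,\Delta_\tau e^\star\rangle\ \ge\ D(\tau)+\tfrac12\mathbb E\|\Delta_\tau e^\star\|^2-2\|\Delta_\tau U\|^2.$$
We have $0\le\Delta_\tau U\le\tau$ and $\int\Delta_\tau U=\tau$, so $\|\Delta_\tau U\|^2\le\tau^2$. This proves (5.1).

**Boundedness.** For every real $\tau>0$, $\|\Delta_\tau U\|^2\le\tau$. Thus $\sqrt{D(\tau)}\le\sqrt\tau+2/\kappa$, and $Q(\tau)\le9/\kappa^2$ for $\tau\ge1$.

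For smaller $\tau$, let $\beta=3/(1-\gamma)$. Let $Q^+$ be the maximum of $Q(\tau)+\beta\tau$ over the grid points in $(0,1]$, attained at $\tau_0$. Because $F$ is constant on cells, $D$ is affine between consecutive grid points. The function $Q^+\tau-\beta\tau^2$ is concave and dominates $D$ at the grid points of $[0,1]$. It therefore dominates $D$ on all of $[0,1]$.

If $\tau_0\le\gamma$, then (5.1) gives
$$Q^+\le Q(\tau_0/\gamma)+(2+\beta)\tau_0\le Q^+-3\tau_0/\gamma+2\tau_0<Q^+,$$
a contradiction. So $\tau_0/\gamma>1$, and (5.1) gives $Q^+\le9/\kappa^2+2+\beta\le14/\kappa^2$. ∎

### A.3 Proof of Proposition 2

We use the identity
$$\Delta_{\tau+\tau'}g-\Delta_{\tau'}g=(\Delta_\tau g)(\cdot+\tau'). \tag{A.3}$$

**Telescoping.** By (A.3) and Proposition 1,
$$|\sqrt{D(\tau)}-\sqrt{D(\tau')}|\le\sqrt{D(|\tau-\tau'|)}\le C\sqrt{|\tau-\tau'|}.$$
For $t>0$, an integer $i\ge1$, and $x\in[i,i+1]$, it follows that $|D(tx)-D(ti)|\le Ct\sqrt i$. Since $Q(tx)/x=D(tx)/(tx^2)$ and $D(ti)\le Cti$,
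$$\left|\frac{Q(ti)}i-\int_i^{i+1}Q(tx)\frac{dx}x\right|\le Ci^{-3/2}.$$
Apply (5.1) at $\tau=i/K$, divide by $i$, and sum over $i\le3K$. Using the last display with $t=1/K$ and with $t=1/(\gamma K)$,
$$\sum_{i=1}^{3K}\frac{K\,\mathbb E\|\Delta_{i/K}e^\star\|^2}{2i^2}\le\int_1^{3K+1}\left[Q\Big(\frac x{\gamma K}\Big)-Q\Big(\frac xK\Big)\right]\frac{dx}x+C\le C\log(e/\gamma). \tag{A.4}$$
For the last step, note that the integral equals
$$\int_{3K+1}^{(3K+1)/\gamma}Q(x/K)\frac{dx}x-\int_1^{1/\gamma}Q(x/K)\frac{dx}x\le\frac{14}{\kappa^2}\log\frac1\gamma.$$

**Passing to Haar levels.** For $j\ge1$, let $i_j=2^{J_K-j}$ and $\tau_j=i_j/K$. Then $\tau_j\le2^{1-j}$ is half the support length of a level-$j$ wavelet. Up to sign, the corresponding coefficient of $g$ is $(2\tau_j)^{-1/2}\int\Delta_{\tau_j}g$, integrated over the left half of the support. Cauchy–Schwarz gives
$$\|P_jg\|^2\le\tfrac12\|\Delta_{\tau_j}g\|^2. \tag{A.5}$$
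Apply (A.3) with $\tau=\tau_j$ and $\tau'=i/K$, and average over $i_j\le i<2i_j$. This yields
$$2^j\|P_jg\|^2\le\frac{2^j}{i_j}\sum_{i_j\le i<3i_j}\|\Delta_{i/K}g\|^2\le18\sum_{i_j\le i<3i_j}\frac{K\|\Delta_{i/K}g\|^2}{i^2}.$$
Each $i$ lies in at most two of these ranges, and all of them lie below $3K$. Level $0$ contributes at most $9/\kappa^2$. So (A.4) gives $\mathbb E|e^\star|_J^2\le C\log(e/\gamma)$.

By (A.5) and Proposition 1, each single level contributes at most $C$, which gives the bound $C(J+1)$.

Finally, (A.5) applied to $F-U$ gives $\|P_j\theta^\star\|_\Sigma^2\le D(\tau_j)+\tau_j\le C2^{-j}$. Sum this over $j>J$. ∎

## Appendix B: Proof of Theorem 1

Write $\Lambda=\Lambda(K_*)$, $\Upsilon=1+d\Lambda/k$, and $u_r=\lambda\mathbb E\|\theta^r-\theta^\star\|^2$. The constants $C_1,C_2,C_3\ge1$ below are fixed in that order.

**Schedule.** Set
$$\varepsilon_r=\kappa^{-2}(1-a)^r,\qquad\varepsilon=\frac{4C_3\Upsilon}{a^2\lambda Nn},\qquad N_r=\left\lceil\frac{2C_3\Upsilon}{a\lambda n\varepsilon_r}\right\rceil,\qquad\delta^2=\frac{C_2d\Lambda}n .$$
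Let $R\ge0$ be the first index with $\varepsilon_R\le\varepsilon$. Since $\varepsilon\ge1/(\lambda Nn)$ and $\lambda\le1$, we have $R\le C\log(e+Nn)$.

By Proposition 2, $\lambda\|\theta^\star-P_{\le J}\theta^\star\|^2\le C_12^{-J}$. Let $J_r$ be the least $J\in\{0,\dots,J_K\}$ with $C_12^{-J}\le a\varepsilon_r/2$, or $J_K$ if there is none. There is no truncation error at $J_K$. In either case,
$$\lambda\|\theta^\star-P_{\le J_r}\theta^\star\|^2\le a\varepsilon_r/2,\qquad2^{J_r}\varepsilon_r\le\max\{\kappa^{-2},4C_1/a\}. \tag{B.1}$$
For $r<R$, it follows that $J_r+1\le C\log(e+K_*)$, with $C$ independent of $C_2$ and $C_3$.

**Accuracy.** We prove $u_r\le\varepsilon_r$ by induction. The case $r=0$ follows from Appendix A.1. Assume the claim for some $r<R$, and put $J=J_r$. Proposition 2, (A.1) and (B.1) give
$$\mathbb E|e_{\theta^r}|_J^2\le2\mathbb E|e^\star|_J^2+8\chi2^Ju_r\le C\min\{\log(e+K_*),\log(e/\gamma)\}.$$
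Given the past, $c_i$ and $c_0$ are independent averages with the same mean. Also $\|\phi\|\le1$ and $|\tilde c-c_0|_J^2\le1/n$. Hence, for a suitable $C_2$,
$$d(J+1)\,\mathbb E|c_i-\tilde c|_J^2\le\frac{d(J+1)}n\left(4\mathbb E|e_{\theta^r}|_J^2+2\right)\le\delta^2. \tag{B.2}$$

Given the past and $\tilde c$, the followers are independent. By (4.1), the noise $w_r=P_{\le J}(\hat c^r-\bar h(\theta^r))$ has conditional mean zero. By (4.1) and (B.2), for a suitable $C_3$,
$$\mathbb E\|w_r\|^2\le\frac1{N_r}\left(\frac Cn+\frac{5\delta^2}{4k}\right)\le\frac{C_3\Upsilon}{nN_r}.$$
Before projection onto $\mathcal B$, the new error is
$$P_{\le J}(I-\alpha A)(\theta^r-\theta^\star)-\alpha w_r-(\theta^\star-P_{\le J}\theta^\star).$$
The three terms are orthogonal in expectation, and projection onto $\mathcal B$ cannot increase the error. Using (A.2), (B.1) and $\lambda\alpha^2\le1/\lambda$,
$$u_{r+1}\le(1-2a)\varepsilon_r+\frac{C_3\Upsilon}{\lambda nN_r}+\frac{a\varepsilon_r}2\le\varepsilon_{r+1}.$$
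The final error is therefore at most $\chi\varepsilon$. Since $k\ge b/12$, this is the stated bound.

**Clients and follower bits.** We have $\sum_{r<R}1/\varepsilon_r\le1/(a\varepsilon)$. The algorithm thus uses at most $2R+N/2\le N$ clients. By (4.1) and (B.2), each encoding has expected length at most $3$. The followers send at most $3kN\le Nb/2$ bits in expectation.

**Leader bits.** Given $\theta^r$, the possible values of $c_0$ admit two nets of the required accuracy.

First, $c_0$ lies in a ball of radius $C/\sqrt\lambda$ in dimension $dK$. This gives a net of size $\exp(CdKL)$.

Second, $c_0$ is determined by $n$ bounded triples $(\phi(S),\phi(S'),\rho)\in\mathbb R^{2d+1}$. The direction $h(\theta^r;\xi)$ is $CK^2/\sqrt\lambda$-Lipschitz in its triple. For the features this is immediate. For $\rho$, note that $F_{\theta^r}(S',\cdot)$ has total variation at most $1+2K\|\theta^r\|$, and a shift by $t$ changes a cell average by at most $K|t|$ times that variation. Discretizing the triples gives a net of size $\exp(CdnL)$.

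Using the smaller net, the leaders send at most $Cd\min\{K,n\}L^2\le Nb/2$ bits in total. ∎

## Appendix C: Lower Bounds

### C.1 Rare Rewards Survive Bootstrapping

For a positive integer $m\le(1-\gamma)K/2$, define
$$w=\frac1K\left\lfloor\frac{(1-\gamma)K}{2m}\right\rfloor,\qquad T_m=\left\lceil\frac{\log(8/w)}{\log(1/\gamma)}\right\rceil,\qquad p_m=\frac1{8T_m}.$$
Then $w$ lies on the grid, and
$$\frac{1-\gamma}{4m}\le w\le\frac{1-\gamma}{2m},\qquad p_m\ge c\min\left\{1,\frac{\log(e/\gamma)}{\log(m+1)}\right\}. \tag{C.1}$$

**Lemma 1.** *Suppose that $S'$ is independent of $(S,\rho)$ and that the span of the features contains the constants. Suppose also that $\rho\in\{0,w,\dots,2mw\}$ and $\mathbb P(\rho\ne0)\le p_m$. Let*
$$G(s,z)=\phi(s)^\top\Sigma^{-1}\mathbb E[\phi(S)\mathbf 1\{\rho\le z\}].$$
*There is a random variable $Z\ge0$, whose law depends on the process only through the marginal law of $\rho$, such that*
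$$F_{\theta^\star}(s,z)=\mathbb E\,G(s,z-Z).$$
*Moreover, $\|\mathbb E\,g(\cdot-Z)\|\ge\|g\|/2$ for every $g\in L^2$ that is constant on the intervals $[xw,(x+1)w)$, $x\in\mathbb Z$.*

*Proof.* Let $\mathrm{rd}$ denote unbiased rounding to the grid. With independent copies $\rho_t$ of $\rho$, the recursion $X_{t+1}=\rho_t+\mathrm{rd}(\gamma X_t)$ is a Markov chain on the atoms. Let $X$ have a stationary law of this chain, and set $Z=\mathrm{rd}(\gamma X)$, independently of $(S,\rho)$.

Define $F(s,z)=\mathbb E\,G(s,z-Z)$. This is the linear regression of $\mathbb P(\rho+Z\le z\mid\rho)$ on $\phi(S)$. Because the features span the constants, $F=F_\theta$ for some $\theta\in\mathcal V^d$. For the same reason, $\mathbb EF(S',\cdot)$ is the distribution function of $\rho+Z$, which is that of $X$.

Since $S'$ is independent of $(S,\rho)$ and $\rho$ lies on the grid,
$$\mathbb E\big[\Pi F(S',(\cdot-\rho)/\gamma)\,\big|\,S,\rho\big]=\mathbb P(\rho+Z\le\cdot\mid\rho).$$
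The regression of this quantity is $F$. So (3.1) holds and $\theta=\theta^\star$.

Next, run the stationary chain for $T_m$ steps before forming $Z$. With probability at least $7/8$, all these rewards vanish. On that event, the conditional mean of $Z$ is at most $\gamma^{T_m}\le w/8$. Hence $\mathbb E\min\{1,Z/w\}\le1/4$.

For $0\le z\le w$,
$$\langle g,g(\cdot-z)\rangle=(1-z/w)\|g\|^2+(z/w)\langle g,g(\cdot-w)\rangle.$$
By Cauchy–Schwarz, $\langle g,g(\cdot-z)\rangle\ge(1-2\min\{1,z/w\})\|g\|^2$ for all $z\ge0$. Averaging gives $\langle g,\mathbb Eg(\cdot-Z)\rangle\ge\|g\|^2/2$, which proves the last claim. ∎

### C.2 Proof of Theorem 2

**Step 1: the instances.** Fix $m$, and set
$$p=p_m,\qquad q=\max\{p,d\lambda\}\le\tfrac12,\qquad d'=\lfloor(d-1)/2\rfloor\ge d/4.$$
There are $d$ states. The *active* states are the pairs $(l,\sigma)\in[d']\times\{\pm1\}$, each of mass $q/(2d')$ under $\mu$. The remaining one or two states share the mass $1-q$ equally and give reward zero. The next state is an independent draw from $\mu$.

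Every state has mass at least $\lambda$. Let $\phi(s)$ be $\sqrt{\lambda/\mu(s)}$ times the $s$-th unit vector. Then $\|\phi\|\le1$ and $\Sigma=\lambda I$.

The unknown parameter is $t\in[-\frac12,\frac12]^{d'\times m}$. At state $(l,\sigma)$, for $x\in[m]$, let
$$\mathbb P(\rho=xw)=\frac{p(1+\sigma t_{lx})}{2qm},\qquad\mathbb P(\rho=(m+x)w)=\frac{p(1-\sigma t_{lx})}{2qm},$$
and let $\rho=0$ otherwise.

The marginal law of $\rho$ does not depend on $t$. By Lemma 1, $\theta^\star_t$ is affine in $t$, and $G(s,\cdot)$ is the conditional distribution function of the reward. Let $(Wt)_{ly}=\sum_{x\le y}t_{lx}$. Applying Lemma 1 and keeping only the intervals $[yw,(y+1)w)$ with $y\in[m]$,
$$\|\theta_t^\star-\theta^\star_{t'}\|_\Sigma^2\ge\frac{qw}{4d'}\Big(\frac p{2qm}\Big)^2\|W(t-t')\|^2\ge\frac{cp^2}{qdm^3}\|W(t-t')\|^2. \tag{C.2}$$
By linearity, (C.2) extends to all real $t,t'$. Projecting $\hat\theta$ onto this affine family cannot increase its error. It therefore suffices to bound $\mathbb E\|W(\hat t-t)\|^2$ from below for an arbitrary estimator $\hat t$.

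**Step 2: van Trees.** Give the coordinates of $t$ independent priors with density $2\cos^2(\pi t)$. The prior score $V_0$ satisfies $\mathbb E\|V_0\|^2=4\pi^2d'm$.

Give each transition with nonzero reward the *label* $(l,x)$. Give it the *sign* $\epsilon=\sigma$ if its reward is $xw$, and $\epsilon=-\sigma$ if its reward is $(m+x)w$. Other transitions have an empty label, and their probabilities do not depend on $t$.

The law of the labels does not depend on $t$. Given the labels and $t$, the signs are independent, with probabilities $(1+\epsilon t_{lx})/2$. The score of the data $X_i$ of client $i$ is the vector $V_i$ with
$$(V_i)_{lx}=\sum_{\text{transitions labeled }(l,x)}\frac{\epsilon}{1+\epsilon t_{lx}}.$$
Each summand is conditionally centered, has variance at most $4/3$, and lies in an interval of length at most $8/3$.

Let $Y$ be the transcript. Let $\mathcal G$ be generated by $t$, the public string, and all labels. Put
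$$\bar V_i=\mathbb E[V_i\mid\mathcal G,Y],\qquad\mathcal I=\mathbb E\Big\|\sum_{i=1}^N\bar V_i\Big\|^2,\qquad|W|=(W^\top W)^{1/2}.$$
We may assume that $\hat t$ has finite risk. The data take finitely many values and the prior vanishes on the boundary, so integration by parts in $t$ gives
$$\operatorname{Tr}|W|=\mathbb E\Big\langle|W|(\hat t-t),\ V_0+\sum_{i=1}^NV_i\Big\rangle.$$
Since $\hat t-t$ is determined by $(\mathcal G,Y)$, each $V_i$ with $i\ge1$ may be replaced by $\bar V_i$. These vectors have mean zero given $t$, so they are uncorrelated with $V_0$. Cauchy–Schwarz gives
$$\mathbb E\|W(\hat t-t)\|^2\ge\frac{(\operatorname{Tr}|W|)^2}{\mathcal I+4\pi^2d'm}.$$

Each of the $d'$ blocks of $(W^\top W)^{-1}$ is a second-difference matrix, with eigenvalues $4\sin^2\frac{(2y-1)\pi}{4m+2}$ for $y\in[m]$. The $y$-th singular value of each block of $W$ is thus at least $m/(\pi y)$. Hence $\operatorname{Tr}|W|\ge d'm\log(m+1)/\pi$. Together with (C.2),
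$$\mathbb E\|\hat\theta-\theta_t^\star\|_\Sigma^2\ge\frac{c\,p^2d\log^2(m+1)}{qm\,(\mathcal I+dm)}. \tag{C.3}$$

**Step 3: information in the transcript.** Given the public string, the probability of a transcript is a product of factors, each depending on the data of one client. The $X_i$ are independent given $\mathcal G$, so they remain independent given $(\mathcal G,Y)$. Therefore $\mathbb E\langle\bar V_i,\bar V_{i'}\rangle=\mathbb E\langle V_i,V_{i'}\rangle=0$ for $i\ne i'$, and $\mathcal I=\sum_i\mathbb E\|\bar V_i\|^2$.

At each client, the count of a given label is binomial with mean $\nu=np/(d'm)$. Let $n_0=\lceil2\nu+\log(dm)\rceil$. Split $V_i=V_i'+V_i''$, where $V_i'$ contains the first $n_0$ summands of each label. The bound $x_+\le e^x$ and the binomial moment generating function give
$$\mathbb E\|V_i''\|^2\le\tfrac43\,dm\,e^{(e-1)\nu-n_0}\le\tfrac43.$$
By Hoeffding's lemma, $\log\mathbb E[e^{\langle u,V_i'\rangle}\mid\mathcal G]\le n_0\|u\|^2$ for all $u$.

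Apply the inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^f$ with $f=\langle u,V_i'\rangle$. Here $P'$ is the law of $X_i$ given $(\mathcal G,Y)$, and $P$ is its law given $\mathcal G$. Optimizing over $u$ and then averaging,
$$\mathbb E\big\|\mathbb E[V_i'\mid\mathcal G,Y]\big\|^2\le4n_0\,I(X_i;Y\mid\mathcal G).$$
Given the public string, the transcripts form a prefix-free set. Independence and Kraft's inequality give
$$\sum_iI(X_i;Y\mid\mathcal G)\le H(Y\mid\mathcal G)\le Nb\log2.$$
Consequently,
$$\mathcal I\le8n_0Nb+3N. \tag{C.4}$$

**Step 4: choice of $m$.** Take $m=\lfloor K_0^{1/4}\rfloor$, which is admissible for large $K_0$. By (C.1), $\nu\ge c(n/d)^{3/4}/\log(n/d)$. Since $\log d\le\sqrt{n/d}$ and $n/d$ is large, $\nu\ge\max\{m,\log(dm)\}$.

Then $n_0\le4\nu$. Using (C.4), $b\ge1$ and $Nb\ge d$, we obtain $\mathcal I+dm\le C\nu Nb$. So (C.3) gives
$$\mathcal R\ge c\,\frac pq\cdot\frac{d^2\log^2K_0}{Nnb},\qquad\frac pq=\min\Big\{1,\frac p{d\lambda}\Big\}\ge c\min\Big\{1,\frac{\log(e/\gamma)}{d\lambda\log K_0}\Big\}.$$
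This is the second term of the theorem.

For the first term, take $m=1$, so that $p\ge c$. Then $\mathcal I\le\sum_i\mathbb E\|V_i\|^2\le\frac43Nn$, and (C.3) gives $\mathcal R\ge cd/(Nn)$. The larger of the two bounds is at least half their sum. ∎

### C.3 Proof of Theorem 3

For an absolute constant $C'$, at least half of all $m\times(d-1)$ sign matrices $B$ satisfy $\|B\|_{\mathrm{op}}^2\le C'(m+d)$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $m(d-1)/4$ contains at most a fraction $e^{-m(d-1)/8}$ of all sign matrices. Greedy selection gives a family $\mathcal F$ of at least $\frac12e^{md/12}$ matrices that obey the norm bound and differ pairwise in at least $m(d-1)/4$ entries.

Let $\beta^2=\min\{1,m/d\}$ and $p=\min\{p_m,1/(4C')\}$. The states are the vectors $s\in\mathbb R^{d-1}$ with $\|s\|^2\le2(d-1)$. The features are $\phi(s)=\sqrt\lambda\,(1,s)$, so $\|\phi\|\le1$.

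For $B\in\mathcal F$ with rows $v_x$, put
$$\Gamma=\frac{I-p\beta^2B^\top B/m}{1-p}.$$
This matrix is positive definite, and its trace is at most $2(d-1)$. Generate $(S,\rho)$ as follows.

- With probability $p$, choose $x\in[m]$ uniformly. Output $(\beta v_x,(2x-1)w)$ or $(-\beta v_x,2xw)$, with equal probability.
- Otherwise, set $\rho=0$ and $S=\pm\sqrt{\operatorname{Tr}\Gamma}\,u$, with a uniform sign. Here $u$ is drawn from an orthonormal eigenbasis of $\Gamma$, with probability proportional to its eigenvalue.

Let $S'$ be an independent copy of $S$. Then $\mathbb ES=0$ and $\mathbb ESS^\top=I$, so $\Sigma=\lambda I$. The marginal law of $\rho$ does not depend on $B$.

In Lemma 1, we have $G(s,z)=\mathbb P(\rho\le z)+s^\top g_B(z)$. The function $g_B$ equals $p\beta v_x/(2m)$ on $[(2x-1)w,2xw)$ and vanishes elsewhere. Applying the lemma to each coordinate, distinct $B,B'\in\mathcal F$ satisfy
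$$\|\theta_B^\star-\theta_{B'}^\star\|_\Sigma^2\ge\frac w4\Big(\frac{p\beta}m\Big)^2\frac{m(d-1)}4\ge\frac c{\log^2(m+1)}\min\Big\{\frac1m,\frac d{m^2}\Big\}.$$

Draw $B$ uniformly from $\mathcal F$. The transcript and the public string carry at most $Nb\log2$ nats about $B$. The hypothesis implies $(Nb+1)\log2\le\frac12\log|\mathcal F|$. By Fano's inequality, decoding $\hat\theta$ to the nearest fixed point fails with probability at least $1/2$. On failure, the squared error is at least a quarter of the lower bound above. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** Assumption 2 gives $\lambda\asymp1/d$ and $K_*\le\min\{K,(n/d)^{11}\}\le K_0^{11}$. Hence $\Lambda(K_*)\le C\Lambda(K_0)$. Apply Theorems 1 and 2. ∎

**Corollary 2, lower bounds.** Suppose that $\mathcal R(N,n,b)\le C_0d/(Nn)$. Theorem 2, applied with the budget $\max\{b,d\}$, gives $\max\{b,d\}\ge cd\Lambda(K_0)$. For large $K_0$ the right side exceeds $d$. So $b\ge cd\Lambda(K_0)$ and $b\ge d$.

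Now let $Nn\ge d^2$, and set $m=\lfloor c'M/L^2\rfloor$ for a small constant $c'$. If $m\ge1$, then
$$\frac{\min\{1/m,\,d/m^2\}}{\log^2(m+1)}\ge\frac d{c'Nn}.$$
For small enough $c'$, Theorem 3 therefore forces $Nb+2>dm/20$. This inequality is trivial if $m=0$. Together with $Nb\ge d$, it gives $Nb\ge cd(m+1)\ge c\,dM/L^2$.

**Corollary 2, upper bound.** Split each client into $g=\lceil(M+C\log(e+Nn))/N\rceil$ virtual clients, each with $n'=\lfloor n/g\rfloor$ transitions. Since $Nn$ is large, $g\le n$. With $N'=gN$,
$$Nn/2\le N'n'\le Nn,\qquad\min\{K,n'\}\le M.$$
Theorem 1 applies to the virtual clients with the budget $b'=6d\Lambda(K_0)+CdML^2/N'$, and gives error at most $Cd/(Nn)$.

Finally, $N'\le N+M+CL$ and $\Lambda(K_0)\le C\min\{M,L^2\}$. The total expected upload is therefore
$$N'b'\le C\big(Nd\Lambda(K_0)+dML^2\big).$$
Dividing by $N$ completes the proof. ∎
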